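# Finding Mixed Local Nash Equilibria in Nonconvex Minimax Optimization: Optimal Support Size and Oracle Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Cubic regularization finds approximate local minimax points of nonconvex-strongly-concave problems. At such a point, however, the min-player may sit at a local maximum of its own loss. Local Nash equilibria rule this out, but they need not exist. We determine the cost of restoring them by letting the min-player randomize. We seek a mixed strategy in which every atom has gradient norm at most $\epsilon$ and curvature at least $-\gamma$ against a common approximate best response. Let $\Lambda=B^2/\mu$, where $B$ bounds the mixed Hessian block and $\mu$ is the strong concavity modulus. We first prove a sharp threshold at $\Lambda/\gamma$ atoms. Above it, a deterministic algorithm finds an equilibrium at a dimension-free polynomial rate. Below it, equilibria may not exist, and finding one can take exponentially many queries even when a pure equilibrium is promised. We then show that, for $\gamma=\sqrt{L_2\epsilon}$ and small $\epsilon$, the second-order oracle complexity is $\Theta(\Lambda\Delta\epsilon^{-2})$, where $L_2$ is the Hessian Lipschitz constant and $\Delta$ is the initial gap. The lower bound covers randomized algorithms and strategies with any number of atoms. It separates this problem from finding local minimax points, which takes order $\epsilon^{-3/2}$ calls.

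## 1 Introduction

Adversarial training and distributionally robust learning lead to zero-sum games of the form
$$\min_{x\in\mathbb R^m}\max_{y\in\mathbb R^n} f(x,y).\tag{P}$$
When $f$ is nonconvex in $x$ and strongly concave in $y$, a standard target is a local minimax point (Jin et al., 2020). Chen et al. (2021) and Luo et al. (2022) approach such points by applying cubic regularization to the envelope $\Phi(x)=\max_y f(x,y)$. Its Hessian is the matrix
$$G=\nabla_{11}f-\nabla_{12}f(\nabla_{22}f)^{-1}\nabla_{21}f,$$
evaluated at the best response.

The correction to $\nabla_{11}f$ is positive semidefinite, so it can hide negative curvature. Take $f(x,y)=\cos x+2xy-y^2/2$. Its only stationary point is the origin, a global minimax point of value $1$. Yet $x=0$ *maximizes* $f(\cdot,0)$, so the game has no local Nash equilibrium. Such nonexistence is one reason Chen et al. (2021) give for studying local minimax points.

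In this example a coin flip removes the obstruction. If the min-player chooses $x=\pm\pi$ with equal probability, the best response is $y=0$, both choices minimize $f(\cdot,0)$, and the value falls to $-1$. This suggests a quantitative question.

- **Q:** *How many pure strategies must the min-player mix to reach an approximate local Nash equilibrium? How many oracle calls does it take to find them?*

We answer both parts with matching upper and lower bounds.

### 1.1 Our Contributions

Let $f$ be $L_1$-smooth with condition number $\kappa=L_1/\mu$, and let $\|\nabla_{12}f\|\le B\le L_1$. Our bounds are governed by $\Lambda=B^2/\mu\le\kappa L_1$, the largest possible norm of the correction term in $G$.

**Global convergence.** Spreading the min-player over $k$ atoms divides the correction term by $k$. Building on this, we design an algorithm, Cubic-LocalNash, that makes every atom $\epsilon$-stationary with curvature essentially at least $-\Lambda/k$. It uses $\mathcal O(k\sqrt{L_2}\Delta\epsilon^{-3/2})$ oracle calls and also makes the min-player nearly indifferent between its atoms (Theorem 1).

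**Support size.** For every fixed $\eta\in(0,1)$ and small tolerances, $\lceil(1+\eta)\Lambda/\gamma\rceil$ atoms suffice. With at most $(1-\eta)\Lambda/\gamma$ atoms and arbitrary weights, the problem can be infeasible, or feasible but exponentially hard (Theorem 2).

**Oracle complexity.** Every randomized algorithm needs $\Omega\big(\frac{\Lambda}{\gamma}\sqrt{L_2}\Delta\epsilon^{-3/2}\big)$ calls when $\sqrt{L_2\epsilon}\le\gamma$ and $\gamma$ is small (Theorem 3). This holds even for scalar $y$, and Cubic-LocalNash matches it up to an absolute constant.

*Table 1: Results for $\gamma=\sqrt{L_2\epsilon}$, fixed $\eta$ and small $\epsilon$. The first row counts only Hessian evaluations.*

| Reference | Target | Atoms | Second-order calls |
|---|---|---|---|
| Chen et al. (2021); Luo et al. (2022) | Local minimax | 1 | $\mathcal O(\kappa^{3/2}\sqrt{L_2}\Delta\epsilon^{-3/2})$ |
| Zhou et al. (2026) | Local minimax | 1 | $\widetilde\Theta(\kappa^{3/4}\sqrt{L_2}\Delta\epsilon^{-3/2})$ |
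| Theorem 2 | Local Nash | $\le(1-\eta)\Lambda/\gamma$ | Exponential in $m$ |
| Corollary 1 | Local Nash | $\lceil(1+\eta)\Lambda/\gamma\rceil$ | $\mathcal O(\Lambda\Delta\epsilon^{-2})$ |
| Theorem 3 | Local Nash | Any | $\Omega(\Lambda\Delta\epsilon^{-2})$ |

### 1.2 Other Related Works

**Second-order minimax algorithms:** Zhou et al. (2026) and Zhang et al. (2026) determine the second-order complexity of stationarity for $\Phi$ up to logarithms. Ma et al. (2026) minimize $f$ plus a multiple of $\|\nabla_2f\|^2$, a merit function related to our potential. None of these guarantees makes $\nabla_{11}f$ nearly positive semidefinite. Adolphs et al. (2019) and Mazumdar et al. (2019) do target pure local Nash equilibria, with local stability guarantees.

**Mixed equilibria:** Replicating a player $k$ times appears in Jin et al. (2020), who use it to reduce approximate global mixed equilibria to global minimax problems. Domingo-Enrich et al. (2020) and Wang and Chizat (2022) study particle methods for global mixed equilibria. That problem contains global nonconvex minimization, so it admits no general dimension-free rate. Yamamoto et al. (2025) study second-order stationarity over measures under perturbations by transport maps, which do not split atoms.

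**Sources of our techniques:** Errors of order $1/k$ at local optima of a $k$-fold lift are known for low-rank semidefinite programs (Mei et al., 2017). Liu et al. (2019) split particles to expose negative curvature. Balagué et al. (2013) study $W_\infty$-local minimizers of interaction energies, and both Proposition 1(1) and our use of a Laplacian in Theorem 2 have analogues in their work. Storing one Taylor model per summand comes from incremental Newton methods (Rodomanov and Kropotov, 2016), and our copy step resembles birth-death dynamics (Rotskoff et al., 2019). Theorem 3 embeds the hard function of Carmon et al. (2020) in a new game.

## 2 Problem Formulation and Preliminaries

A *mixed strategy* is a finitely supported distribution $\nu=\sum_i w_i\delta_{x_i}$ with $w_i>0$. The points $x_i$ are its *atoms*. Write
$$f(\nu,y)=\sum_i w_if(x_i,y),\qquad \Phi(\nu)=\max_y f(\nu,y),$$
and let $y^*(\nu)$ be the maximizer. By concavity, the max-player gains nothing from randomizing.

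**Definition 1 (Approximate mixed local Nash equilibrium).** A pair $(\nu,y)$ is an *$(\epsilon,\gamma)$-equilibrium* if:

1. $\|\nabla_2f(\nu,y)\|\le\epsilon$;
2. every atom satisfies $\|\nabla_1f(x_i,y)\|\le\epsilon$ and $\nabla_{11}f(x_i,y)\succeq-\gamma I$.

With one atom and zero tolerances, these are the usual second-order necessary conditions for a local Nash equilibrium. An *oracle call* returns $f$, $\nabla f$ and $\nabla^2f$ at one point $(x,y)$.

**Assumption 1.** Problem (P) and the initial point $(x_0,y_0)$ satisfy:

1. $f$ is $L_1$-smooth, $f(x,\cdot)$ is $\mu$-strongly concave, and $\|\nabla_{12}f\|\le B$, where $\mu\le B\le L_1$;
2. $\nabla^2f$ is $L_2$-Lipschitz;
3. $\Phi(x_0)-\sup_y\inf_xf(x,y)\le\Delta$ and $\Phi(x_0)-f(x_0,y_0)\le\Delta$.

With $B=L_1$, items 1 and 2 are the smoothness conditions of Chen et al. (2021), up to a factor of two in $L_2$. Item 3 bounds $\Phi$ from below on mixed strategies. It holds for some $\Delta$ whenever $f(\cdot,y)$ is bounded below for one $y$. A lower bound on pure strategies alone would not suffice: $-x^2/2+2xy-y^2/2$ has a coercive envelope but no equilibrium with $\gamma<1$.

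## 3 A Replication Approach for Finding Mixed Local Nash Equilibria

### 3.1 On Local Minimax and Local Nash Conditions

Call $\nu'$ *$\tau$-close* to $\nu$ if it is obtained by splitting the atoms of $\nu$ into finitely many pieces and moving each piece by at most $\tau$. This is closeness in the distance $W_\infty$. For $X=(x_1,\dots,x_k)$, put
$$\nu_X=\frac1k\sum_i\delta_{x_i},\qquad F(X,y)=f(\nu_X,y),\qquad\Phi_k(X)=\Phi(\nu_X).$$

**Proposition 1.** *Under Assumption 1:*

1. *A mixed strategy $\nu$ minimizes $\Phi$ among the strategies $\tau$-close to it if and only if each atom $x_i$ minimizes $f(\cdot,y^*(\nu))$ on the ball of radius $\tau$ around $x_i$.*
2. *If $\nabla\Phi_k(X)=0$ and $\nabla^2\Phi_k(X)\succeq0$, then $(\nu_X,y^*(\nu_X))$ is a $(0,\Lambda/k)$-equilibrium.*

By item 1, local minimax and local Nash coincide once the min-player can randomize, so Definition 1 approximates both.

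Item 2 suggests running cubic regularization on $\Phi_k$. However, controlling every atom through a guarantee for $\Phi_k$ divides both tolerances by $k$, and each iteration costs $k$ calls. For $k\asymp\gamma^{-1}\asymp\epsilon^{-1/2}$, the resulting bound has order $\epsilon^{-7/2}$. To reach $\epsilon^{-2}$, we move one atom at a time and rarely query the others.

### 3.2 The Cubic-LocalNash Algorithm

Fix $0<\alpha\le\mu/100$ and set
$$r=\frac{\alpha}{20L_2},\qquad D=\alpha r^2,\qquad\mu'=\mu-\alpha.$$
Atom $i$ has an anchor $\bar z_i=(\bar x_i,\bar y)$, with $\bar y$ shared by all atoms. It stores the quadratic model
$$q_i(z)=f(\bar z_i)+\nabla f(\bar z_i)^\top(z-\bar z_i)+\tfrac12(z-\bar z_i)^\top\big(\nabla^2f(\bar z_i)+\alpha I\big)(z-\bar z_i).$$
The average $Q(X,y)=\frac1k\sum_iq_i(x_i,y)$ is $\mu'$-strongly concave in $y$. At its maximizer $y$, define
$$g_i=\nabla_1q_i(x_i,y),\qquad G_i=\nabla_{11}q_i-\frac1k\nabla_{12}q_i(\nabla_{22}Q)^{-1}\nabla_{21}q_i,$$
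$$b_{ij}=\nabla_2q_j(x_j,y)-\nabla_2q_i(x_i,y).$$

**Algorithm 1: Cubic-LocalNash**

**Input:** $x_0,y_0,k,\alpha$. Set $x_1=\dots=x_k=x_0$ and $y=y_0$.

**Start of each epoch.** Run cubic Newton ascent on $F(X,\cdot)$ from $y$ until $\|\nabla_2F(X,y)\|\le3\alpha r$. Set $\bar y=y$ and $\bar x_i=x_i$ for all $i$, and build the models.

**Each pass within an epoch.** Set $y=\arg\max Q(X,\cdot)$, then apply the first applicable rule.

- **(a) Drift.** If $\|y-\bar y\|\ge r$, end the epoch.
- **(b) Rebuild.** If $\|x_i-\bar x_i\|=r$ for some $i$, set $\bar x_i=x_i$ and rebuild $q_i$.
- **(c) Cubic step.** If $\|g_i\|>\alpha r$ or $\lambda_{\min}(G_i)<-\alpha$ for some $i$, compute
$$s\in\arg\min_s\ g_i^\top s+\tfrac12s^\top G_is+\tfrac{L_2}6\|s\|^3.$$
Replace $x_i$ by $x_i+ts$, using the largest $t\in[0,1]$ that keeps $x_i$ within distance $r$ of $\bar x_i$ and the maximizer of $Q$ within distance $r$ of $\bar y$.
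- **(d) Copy.** If $q_i(x_i,y)-q_j(x_j,y)>\frac{2\|b_{ij}\|^2}{\mu k}+D$ for some $i,j$, record $\beta=\|b_{ij}\|/k$ and overwrite $(x_i,\bar x_i,q_i)$ with $(x_j,\bar x_j,q_j)$. If $\beta>\mu r/2$, end the epoch.
- **(e) Output** $(\nu_X,y)$ and stop.

Only rebuilds and the starts of epochs call the oracle. The maximizer in rule (c) is affine in $t$, so the truncation is explicit.

## 4 Convergence and Oracle Complexity of Cubic-LocalNash

The analysis tracks the value of the model game, $H=\max_yQ(X,y)$.

**Proposition 2 (Potential function).** *Under Assumption 1, whenever a pass selects a rule, $\|x_i-\bar x_i\|\le r$ for all $i$ and $\|y-\bar y\|\le2r$. Moreover:*

1. *$\Phi_k(X)\le H-0.48\alpha\|y-\bar y\|^2+D/20$. On the first pass of an epoch, $H\le\Phi_k(X)+D/20$.*
2. *Within an epoch, $H$ never increases. A rebuild, or a copy that does not end the epoch, lowers it by at least $0.4D/k$. A cubic step with $t=1$ lowers it by at least $\alpha D/(9\kappa L_1k)$.*
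3. *If a copy ends the epoch, the new tuple $X'$ satisfies $\Phi_k(X')\le H-\beta^2/\mu$ and $\Phi_k(X')-F(X',y)\le\beta^2/\mu$, where $H$ is the value before the copy.*

The sign of the regularizer matters here. Adding $\alpha I$ makes the max-player's model *less* concave, so the model overestimates $f$ as $y$ drifts. By item 1, discarding all $k$ stale models then releases a decrease of order $D$, which pays for the $k$ calls that replace them.

**Theorem 1 (Convergence and complexity).** *Under Assumption 1, for every $k\ge1$ and $0<\alpha\le\mu/100$, Algorithm 1 stops after*
$$\mathcal O\big(k(1+L_2^2\Delta\alpha^{-3})\big)$$
*oracle calls. The number of passes obeys the same bound multiplied by $\kappa L_1/\alpha$. The output is an $(\epsilon,\gamma)$-equilibrium with*
$$\epsilon=\frac{\alpha^2}{5L_2},\qquad\gamma=\frac{B^2}{(\mu-\alpha)k}+3\alpha.$$
*In addition, for all $i,j$,*
$$|f(x_i,y)-f(x_j,y)|\le\frac{4\Lambda}{k}\|x_i-x_j\|^2+\frac{\alpha^3}{100L_2^2}.\tag{4.1}$$

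**Corollary 1.** *Under Assumption 1, let $\eta\in(0,1]$, $0<\gamma\le\mu/20$ and $\epsilon>0$. With $k=\lceil(1+\eta)\Lambda/\gamma\rceil$ and $\alpha=\min\{\eta\gamma/8,\sqrt{L_2\epsilon}\}$, Algorithm 1 returns an $(\epsilon,\gamma)$-equilibrium, and its number of oracle calls is*
$$\mathcal O\Big(\frac\Lambda\gamma\Big(1+\frac{\sqrt{L_2}\Delta}{\epsilon^{3/2}}+\frac{L_2^2\Delta}{\eta^3\gamma^3}\Big)\Big).$$

**Remark 1:** Inequality (4.1) limits what the min-player can gain by shifting probability between its atoms. Definition 1 does not require this, and the lower bounds below hold without it.

## 5 How Many Atoms Does an Equilibrium Need?

The support size in Corollary 1 is optimal, including its leading constant.

**Theorem 2 (Sharp threshold).** *There is an absolute constant $C$ with the following property. Let $B\ge\mu>0$, $L_2>0$, $\eta\in(0,1)$, $0<\gamma\le\mu/20$ and $0\le\epsilon\le\eta\gamma\mu/L_2$. For suitable dimensions $h,n$, the following functions exist and satisfy Assumption 1 with initial point $0$, $L_1=CB$ and $\Delta=CB^3/L_2^2$.*

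1. *A function $f_0$ on $\mathbb R^h\times\mathbb R^n$ whose $(\epsilon,\gamma)$-equilibria all have more than $(1-\eta)\Lambda/\gamma$ atoms.*
2. *For every $d\ge2$, a family $f_\theta$ on $\mathbb R^{h+d}\times\mathbb R^n$, indexed by unit vectors $\theta\in\mathbb R^d$, each with a strict pure local Nash equilibrium. If $\theta$ is uniform and $k\le(1-\eta)\Lambda/\gamma$, any randomized algorithm making $N$ calls returns an $(\epsilon,\gamma)$-equilibrium with at most $k$ atoms with probability at most $(N+k)e^{-3d/8}$.*

In the construction, the best response makes the atoms repel one another. Unless the strategy is widely spread, this repulsion leaves negative curvature at some atom. By item 2, randomization can save exponentially many queries even in games that have a pure equilibrium.

## 6 Optimality of Cubic-LocalNash

Writing down $k$ atoms requires no oracle calls, so Theorem 2 does not show that the factor $k$ in Theorem 1 is necessary. The next result does.

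**Theorem 3 (Oracle lower bound).** *There is an absolute constant $c>0$ with the following property. For all $B\ge\mu>0$ and $L_2,\Delta>0$, there is $\gamma_0>0$ such that the statement below holds whenever $0<\gamma\le\gamma_0$ and $0<\epsilon\le\gamma^2/L_2$.*

*Suppose a randomized algorithm returns an $(\epsilon,\gamma)$-equilibrium with probability at least $2/3$ on every problem satisfying Assumption 1 with $L_1=2B$ and $n=1$. Then its worst-case number of oracle calls is at least*
$$c\,\frac\Lambda\gamma\cdot\frac{\sqrt{L_2}\,\Delta}{\epsilon^{3/2}}.$$

**Remark 2:** For $\gamma=\sqrt{L_2\epsilon}$ and small $\epsilon$, Corollary 1 and Theorem 3 give $\Theta(\Lambda\Delta\epsilon^{-2})$. The constant $L_2$ cancels. If no separate bound $B$ is imposed and $\kappa\ge2$, take $B=L_1$ in the upper bound and $B=L_1/2$ in the lower bound. The complexity is then
$$\Theta(\kappa L_1\Delta\epsilon^{-2}).$$

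The hard game contains a minimization problem whose gap is of order $(\Lambda/\gamma)\Delta$. The max-player penalizes the probability of entering that problem, which keeps the gap of the game below $\Delta$. The main work is to show that every equilibrium must still place an atom inside it.

## 7 Conclusion

In nonconvex-strongly-concave games, approximate local Nash equilibria become tractable at $\Lambda/\gamma$ atoms. At the standard curvature tolerance, their oracle complexity is $\Theta(\Lambda\Delta\epsilon^{-2})$. We leave two questions open. One is the optimal rate when only gradients are available. The other is the rate when Definition 1 is required only on average over the atoms, since the proof of Theorem 3 uses the conditions at every atom.

## Appendix A: Supporting Lemmas

We use two standard inequalities throughout. If $\varphi$ is differentiable and $\mu$-strongly concave with maximizer $y^*$, then
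$$\varphi(y^*)-\varphi(y)\le\frac{\|\nabla\varphi(y)\|^2}{2\mu},\qquad\|y-y^*\|\le\frac{\|\nabla\varphi(y)\|}{\mu}.\tag{A.1}$$

**Lemma 1 (Model accuracy).** *If $\|z-\bar z_i\|\le\sqrt5\,r$, then*
$$0.48\alpha\|z-\bar z_i\|^2\le q_i(z)-f(z)\le0.52\alpha\|z-\bar z_i\|^2,\tag{A.2}$$
$$\|\nabla q_i(z)-\nabla f(z)-\alpha(z-\bar z_i)\|\le\alpha r/8,\tag{A.3}$$
$$\|\nabla q_i(z)-\nabla f(z)\|\le3\alpha r,\qquad\|\nabla^2q_i-\nabla^2f(z)\|\le2\alpha.\tag{A.4}$$

*Proof.* At distance $d$, the second-order Taylor polynomial has value, gradient and Hessian errors at most $L_2d^3/6$, $L_2d^2/2$ and $L_2d$. Substitute $d\le\sqrt5r$ and $L_2r=\alpha/20$, and add the contribution of $\frac\alpha2\|z-\bar z_i\|^2$. ∎

**Lemma 2 (Nesterov and Polyak, 2006).** *Let $\varphi$ be bounded above with an $L_2$-Lipschitz Hessian. Cubic Newton applied to $-\varphi$ from $y$ reaches gradient norm at most $\tau$ within $\mathcal O\big(1+\sqrt{L_2}(\sup\varphi-\varphi(y))\tau^{-3/2}\big)$ gradient and Hessian evaluations.*

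**Lemma 3 (Carmon et al., 2020, Sections 4 and 5).** *There is an absolute constant $\ell\ge1$ such that, for every integer $T\ge1$, there are a dimension $d$ and a random smooth function $U:\mathbb R^d\to\mathbb R$ with the following properties.*

1. *$|U|\le\ell T$, $\|\nabla U\|\le\ell\sqrt T$, $\|\nabla^2U\|\le\ell$ and $\|\nabla^3U\|\le\ell$ everywhere.*
2. *Let $\widehat U(z)=U(z)+\|z\|^2/10$. For any randomized algorithm querying values and derivatives of $\widehat U$, with probability at least $1/2$ its first $T$ query points all satisfy $\|\nabla\widehat U\|>1/2$.*

Here $U$ is their chain function composed with a random orthonormal projection and their soft projection onto a ball. The first two bounds hold because the chain is a sum of $T$ uniformly bounded terms, its gradient has norm at most $23\sqrt T$, and both projections are 1-Lipschitz.

Both lower bounds use a fixed smooth odd function $\rho$ with $0\le\rho'\le1$, such that $\rho(t)=t$ on $[-1,1]$ and $\rho$ is constant on $[2,\infty)$.

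## Appendix B: Proof of Proposition 1

*Item 1.* Write $y^*=y^*(\nu)$. If every atom is minimal on its ball and $\nu'$ is $\tau$-close to $\nu$, then
$$\Phi(\nu')\ge f(\nu',y^*)\ge f(\nu,y^*)=\Phi(\nu).$$
Conversely, let $\|x'-x_i\|\le\tau$, and obtain $\nu_t$ by moving mass $t\in(0,w_i]$ from $x_i$ to $x'$. Then $\|\nabla_2f(\nu_t,y^*)\|\le tB\tau$. Minimality of $\nu$ and (A.1) give
$$0\le\Phi(\nu_t)-\Phi(\nu)\le t\big(f(x',y^*)-f(x_i,y^*)\big)+\tfrac12\Lambda t^2\tau^2.$$
Divide by $t$ and let $t\to0$.

*Item 2.* Write $y^*=y^*(\nu_X)$. Implicit differentiation of $\nabla_2F(X,y^*)=0$ shows that the $i$th block of $\nabla\Phi_k$ is $\frac1k\nabla_1f(x_i,y^*)$, and that the $i$th diagonal block of $\nabla^2\Phi_k$ is
$$\frac1k\Big[\nabla_{11}f(x_i,y^*)-\frac1k\nabla_{12}f(x_i,y^*)\big(\nabla_{22}F(X,y^*)\big)^{-1}\nabla_{21}f(x_i,y^*)\Big].$$
This block is positive semidefinite, and the second term in the brackets has norm at most $\Lambda/k$. ∎

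## Appendix C: Proof of Proposition 2

We argue by induction over the passes of an epoch. The distance bounds make Lemma 1 applicable at every $(x_i,y)$. The bound on $\|x_i-\bar x_i\|$ is preserved by construction. Rules (b)–(d) start with $\|y-\bar y\|<r$, so for the other bound it suffices to check that rebuilds and copies within the epoch move the maximizer by at most $r$. Note that $\mu'\ge99\alpha$.

*Item 1.* At the start of an epoch, $Q(X,\cdot)$ and $F(X,\cdot)$ have the same value and gradient at $\bar y$, and that gradient has norm at most $3\alpha r$. By (A.1), the first pass has $\|y-\bar y\|<r$ and
$$H\le F(X,\bar y)+\frac{9\alpha^2r^2}{2\mu'}\le\Phi_k(X)+\frac D{20}.$$
On any pass, $\nabla_2Q(X,y)=0$. Hence (A.2) and (A.4) give
$$F(X,y)\le H-0.48\alpha\|y-\bar y\|^2,\qquad\|\nabla_2F(X,y)\|\le3\alpha r.\tag{C.1}$$
Applying (A.1) to $F(X,\cdot)$ proves the other inequality of item 1.

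*Rebuilds.* Put $v=y-\bar y$. By (A.2), rebuilding lowers $q_i(x_i,y)$ by at least
$$0.48\alpha(r^2+\|v\|^2)-0.52\alpha\|v\|^2\ge0.44D.$$
The old and new models share $\bar y$, so by (A.3) their $y$-gradients differ by at most $\alpha r/4$. By (A.1), the maximizer moves by at most $\alpha r/(4k\mu')\le r$, and $H$ falls by at least
$$\frac{0.44D}k-\frac{\alpha^2r^2}{32\mu'k^2}\ge\frac{0.4D}k.$$

*Cubic steps.* Maximizing the quadratic $Q$ explicitly shows that moving $x_i$ by $s$ changes $H$ by exactly $p(s)/k$, where $p(s)=g_i^\top s+\frac12s^\top G_is$. Comparing the cubic minimizer $s$ with $-s$ and with $0$ gives $g_i^\top s\le0$ and $p(s)\le0$. Thus $p(ts)\le t^2p(s)\le0$ for $t\in[0,1]$.

For the decrease when $t=1$, set $\bar G=3\kappa L_1$. Then $\|G_i\|\le L_1+\alpha+B^2/\mu'\le\bar G$. We exhibit a test step in each case.

- If $\|g_i\|>\alpha r$, take a step of length $a=\alpha r/\bar G\le r$ along $-g_i$. Its cubic objective is at most $-\bar Ga^2+\bar Ga^2/2+L_2ra^2/6\le-\alpha D/(3\bar G)$.
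- If $\lambda_{\min}(G_i)<-\alpha$, take a step of length $r$ along a corresponding eigenvector, signed to have nonpositive inner product with $g_i$. Its cubic objective is at most $-D/2+D/120\le-\alpha D/(3\bar G)$.

In both cases $p(s)\le-\alpha D/(9\kappa L_1)$.

*Copies.* At the old maximizer $y$, the new average model has value at most $H-2\beta^2/\mu-D/k$ and $y$-gradient of norm $\beta$. If $\beta\le\mu r/2$, then (A.1) shows that $H$ falls by at least $D/k$ and that the maximizer moves by at most $\beta/\mu'\le r$. This completes item 2 and the induction.

If $\beta>\mu r/2$, then $3\alpha r\le0.06\beta$. Lemma 1 gives
$$F(X',y)\le H-2\beta^2/\mu,\qquad\|\nabla_2F(X',y)\|\le1.06\beta.$$
Item 3 follows from (A.1). ∎

## Appendix D: Proofs of Theorem 1 and Corollary 1

We first charge the oracle calls to decreases of the potential, and then read the guarantees from the stopping rule.

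*Complexity.* Give an epoch the credit $E=0.3D$ if it ends by drift, and $E=\beta^2/(2\mu)$ if it ends by a copy. In the second case $\beta^2/\mu>25D$. By items 1 and 3 of Proposition 2, the decrease of $\Phi_k$ over a completed epoch is at least $E$ plus the decrease of $H$ within it. Over an unfinished epoch, it is at least the decrease of $H$ minus $D/10$. Since $\Phi_k\ge\sup_y\inf_xf$, at every pass we have
$$\text{total decrease of $H$ within epochs}+\text{total credit}\le\Delta+D/10.\tag{D.1}$$

Each rebuild costs one call and contributes at least $0.4D/k$ to (D.1). By Lemma 2 with $\tau=3\alpha r$, starting an epoch costs $\mathcal O(k(1+\Gamma/D))$ calls, where $\Gamma=\Phi_k(X)-F(X,y)$. There are three cases.

- Initially, $\Gamma\le\Delta$.
- After drift, $\Gamma\le D/20$ by (C.1) and (A.1).
- After a copy, $\Gamma\le2E$ by Proposition 2.

Every start after the first therefore costs $\mathcal O(kE/D)$, where $E$ is the preceding credit. The total is $\mathcal O(k(1+\Delta/D))$, and $D=\alpha^3/(400L_2^2)$.

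A cubic step with $t<1$ is immediately followed by drift or a rebuild. Every other nonfinal pass contributes at least $\alpha D/(9\kappa L_1k)$ to (D.1). This proves termination and the bound on passes.

*Output.* At termination, $\|g_i\|\le\alpha r$ and $G_i\succeq-\alpha I$ for all $i$. By (A.4) and (C.1), both gradient conditions hold with tolerance $4\alpha r=\alpha^2/(5L_2)$. Moreover,
$$\nabla_{11}f(x_i,y)\succeq\nabla_{11}q_i-2\alpha I\succeq-\Big(\frac{B^2}{\mu'k}+3\alpha\Big)I.$$

By (A.4), $\|b_{ij}\|\le B\|x_i-x_j\|+6\alpha r$. Since neither drift nor a copy applies, (A.2) gives
$$f(x_i,y)-f(x_j,y)\le\frac{2\|b_{ij}\|^2}{\mu k}+D+1.04D\le\frac{4\Lambda}k\|x_i-x_j\|^2+3.48D.$$
Exchanging $i$ and $j$ proves (4.1).

*Corollary 1.* The chosen $\alpha$ is at most $\mu/160$, and $\alpha^2/(5L_2)\le\epsilon$. Also,
$$\frac{B^2}{\mu'k}+3\alpha\le\frac\gamma{1+\eta}+\frac{2\gamma\alpha}\mu+3\alpha\le\Big(1-\frac\eta2\Big)\gamma+4\alpha\le\gamma.$$
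Since $\Lambda/\gamma\ge20$, we have $k=\mathcal O(\Lambda/\gamma)$. Theorem 1 now gives the stated count. ∎

## Appendix E: Proof of Theorem 2

We couple the players through a feature map with nonnegative inner products. A strategy with few atoms then has a large mean feature, which the curvature condition forbids.

**The feature map.** Put $\lambda=\sqrt2B$ and $h=\lceil(8\lambda/(\eta\gamma))^2\rceil$. Let $\xi\in\{-1,0,1\}^h$ have independent coordinates with probabilities $\frac14,\frac12,\frac14$, and let $p_\xi$ be its probability mass function. With $n=2\cdot3^h$, define
$$\psi(a)=\big(\sqrt{p_\xi}\cos(\xi^\top a),\ \sqrt{p_\xi}\sin(\xi^\top a)\big)_\xi\in\mathbb R^n.$$
Then
$$\|\psi(a)\|=1,\qquad\langle\psi(a),\psi(a')\rangle=\prod_{j=1}^h\frac{1+\cos(a_j-a'_j)}2\ge0.\tag{E.1}$$
The $j$th derivative of $\psi$ along a unit vector $v$ has squared norm $\mathbb E(\xi^\top v)^{2j}$. This equals $1/2$ for $j=1$. For $j=2,3$, it is bounded by an absolute constant by Khintchine's inequality.

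**The game.** Let $\pi(u)=4\rho(\|u\|/4)\,u/\|u\|$, with $\pi(0)=0$. This map is 1-Lipschitz, has norm at most $8$, and is the identity for $\|u\|\le4$. Its second and third derivatives are bounded by absolute constants.

Define $\omega$ on $[0,\infty)$ by $\omega(0)=\omega'(0)=0$ and $\omega''(t)=\min\{1,(t-1)_+\}$. For $t\ge2$, we have $\omega'(t)=t-3/2$. The function $\omega(\|u\|)$ is convex with a bounded Lipschitz Hessian, and that Hessian is at least $I/2$ for $\|u\|\ge3$. For a large absolute constant $C_1\ge1$, the bracket below is therefore concave in $u$:
$$f_0(Ra,Ru)=\lambda R^2\big[\langle\pi(u),\psi(a)\rangle-C_1\omega(\|u\|)\big]-\frac\mu2R^2\|u\|^2.$$
Take $R=C_2\lambda/L_2$ for a large absolute constant $C_2\ge1$. Then $f_0$ is $\mathcal O(B)$-smooth and $\mu$-strongly concave in $y$. Its Hessian is $L_2/2$-Lipschitz, and $\|\nabla_{12}f_0\|\le\lambda/\sqrt2=B$. Also $f_0(\cdot,0)=0$ and $\Phi(0)\le8\lambda R^2$. Thus Assumption 1 holds.

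**Item 1.** Suppose an equilibrium has atoms $Ra_i$, weights $w_i$, response $y=Ru$, and at most $(1-\eta)\Lambda/\gamma$ atoms. Set
$$\bar\psi=\sum_iw_i\psi(a_i),\qquad s=\|\bar\psi\|,\qquad s_0=\sqrt{\gamma/\Lambda}\le\frac12,\qquad e=\frac\epsilon{\lambda R}.$$
By (E.1) and the assumed bound on $\epsilon$,
$$s^2\ge\sum_iw_i^2\ge\frac{s_0^2}{1-\eta},\qquad e\le\frac{\eta s_0^2}2\le\frac{\eta s}4.\tag{E.2}$$

Stationarity in $y$ reads $\|\nabla\pi(u)^\top\bar\psi-bu\|\le e$, where
$$b=\frac\mu\lambda+C_1\frac{\omega'(\|u\|)}{\|u\|}$$
and the second term is zero for $\|u\|\le1$. Hence $b\|u\|\le2$. As $\omega'(4)=5/2$, this forces $\|u\|<4$. So $\pi$ is the identity near $u$, and
$$\|\bar\psi-bu\|\le e,\qquad b\le\max\{\mu/\lambda,\ 5s/4\}.\tag{E.3}$$

Let $M$ be the diagonal matrix that multiplies the two coordinates indexed by $\xi$ by $\|\xi\|^2/h$. The Laplacian of $\psi$ is $-hM\psi$. Taking the trace in $\nabla_{11}f_0\succeq-\gamma I$ gives $\langle u,M\psi(a_i)\rangle\le\gamma/\lambda$. Furthermore,
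$$\|(M-I/2)\psi(a)\|^2=\operatorname{Var}(\|\xi\|^2/h)=\frac1{4h}.$$
Using $\|u\|<4$ and averaging over the atoms, we obtain
$$\langle u,\bar\psi\rangle\le\frac{2\gamma}\lambda+\frac4{\sqrt h}\le\Big(1+\frac\eta4\Big)\frac{2\gamma}\lambda.$$
Together with (E.2) and (E.3), this yields
$$\Big(1-\frac\eta4\Big)s^2\le b\langle u,\bar\psi\rangle\le\Big(1+\frac\eta4\Big)\max\Big\{s_0^2,\ \frac{5s}4\cdot\frac{2\gamma}\lambda\Big\}.$$
If the first term attains the maximum, then $s^2\le\frac{1+\eta/4}{1-\eta/4}s_0^2<s_0^2/(1-\eta)$. If the second does, then $2\gamma/\lambda=s_0\sqrt{2\gamma/\mu}\le s_0/3$ gives $s\le25s_0/36$. Both conclusions contradict (E.2).

**Item 2.** Let $Ru_0$ maximize $f_0(0,\cdot)$. The argument preceding (E.3), with zero residual, gives $\|u_0\|<4$. Let $\chi$ be a smooth radial cutoff with a fixed profile and values in $[0,1]$, equal to one within radius $1/4$ and zero outside radius $1/2$. For $x=(Ra,Rz)$, define
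$$f_\theta(x,y)=f_0(Ra,y)+\lambda R^2\chi(a,z-\theta)\Big[\frac{\|a\|^2+\|z-\theta\|^2}2-\langle u_0,\psi(a)\rangle\Big].$$
The added term does not depend on $y$, vanishes at $x=0$, and is at least $-4\lambda R^2$. Its second and third derivatives are $\mathcal O(\lambda)$ and $\mathcal O(\lambda/R)$. Assumption 1 therefore still holds if $C_2$ is large enough.

Let $x_\theta=(0,R\theta)$. Its best response is $Ru_0$, and near $x_\theta$ the function $f_\theta(\cdot,Ru_0)$ equals a constant plus $\frac\lambda2\|x-x_\theta\|^2$. So $(x_\theta,Ru_0)$ is a strict local Nash equilibrium.

By item 1, an equilibrium of $f_\theta$ with at most $k$ atoms must have an atom with $\|z-\theta\|\le1/2$. For fixed $z$, this event requires $z\ne0$ and $\langle\theta,z/\|z\|\rangle\ge\sqrt3/2$. The spherical cap bound $\Pr(\theta_1\ge t)\le e^{-dt^2/2}$ (Ball, 1997) shows that its probability is at most $e^{-3d/8}$.

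We may assume the algorithm always outputs at most $k$ atoms. Fix its random seed and run it on $f_0$, extended constantly in $z$. Its queries and output atoms form at most $N+k$ points independent of $\theta$. If none has $\|z-\theta\|\le1/2$, the run on $f_\theta$ is identical and fails. A union bound completes the proof. ∎

## Appendix F: Proof of Theorem 3

The min-player has a scalar variable $a$ that switches on a hard minimization problem in a second variable $z$. We design the coupling so that no equilibrium can keep the switch off, or partly on, at all of its atoms.

Put $K=\Lambda/\gamma$ and $\delta=K^{-3/4}$. We take $K$ large with $B,\mu,L_2,\Delta$ fixed, which determines $\gamma_0$. Asymptotic notation in $K$ may depend on these four parameters. The constants $c_0,c_1,C_3,C_4,\tau,A,A'$ are absolute.

**The coupling.** Define
$$p(a,u)=\int_\delta^1s^{7/4}\frac{a^2}{s^2+a^2}\,\rho(u/s)\,ds,\qquad\psi(a)=\int_\delta^1s^{3/4}\frac{a^2}{s^2+a^2}\,ds.$$
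For $|u|\le\delta$, we have $p(a,u)=u\psi(a)$. Each partial derivative of $p$ of order $j\le3$ is bounded by an absolute constant times $\int_\delta^1s^{7/4-j}ds$. Hence its second derivatives are bounded by some $C_3$, and its third derivatives by $C_3\delta^{-1/4}$.

Define an even convex function $\omega$ by $\omega(0)=\omega'(0)=0$ and
$$\omega''(u)=C_3\min\{1,\delta^{-1/4}(|u|-\delta)_+\}.$$
Since $p_{uu}=0$ for $|u|\le\delta$, the derivative bounds give $p_{uu}\le\omega''$. So $p-\omega$ is concave in $u$. Choose $\lambda=c_0B$ with $c_0$ small enough that $\lambda\|\nabla^2(p-\omega)\|\le B/2$.

For $\delta\le1/2$, the integral defining $\psi$ gives
$$\tfrac18\min\{a^2,1\}\le\psi(a)\le4\delta^{-1/4}a^2,\qquad|\psi''(a)|=\mathcal O(\delta^{-1/4}).\tag{F.1}$$
We also need the following inequality, for some $\tau\in(0,1)$:
$$\psi''(a)\le(1-\tau)\frac{\psi'(a)}a\qquad\text{when }\delta\le|a|\le\tfrac12.\tag{F.2}$$
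To prove it, substitute $s=|a|t$ and use $[|a|,2|a|]\subset[\delta,1]$:
$$\frac{\psi'(a)}a=\int_\delta^1\frac{2s^{11/4}}{(s^2+a^2)^2}ds\le|a|^{-1/4}\int_0^\infty\frac{2t^{11/4}}{(1+t^2)^2}dt,$$
$$\frac{\psi'(a)}a-\psi''(a)=\int_\delta^1\frac{8a^2s^{11/4}}{(s^2+a^2)^3}ds\ge|a|^{-1/4}\int_1^2\frac{8t^{11/4}}{(1+t^2)^3}dt.$$
Both integrals in $t$ are finite and positive, which proves (F.2). Restricting to $s\in[1/2,1]$ also bounds $\psi'(a)/a$ below by a positive absolute constant for $0<|a|\le1/2$.

**The game.** Fix a smooth even function $\chi$ with values in $[0,1]$, equal to zero for $|a|\le1/4$ and one for $|a|\ge1/2$. Choose $C_4$ with $|\chi''|\le C_4$, so that also $|\chi'(a)|\le C_4|a|$. Set $A=(2C_4+3)/\tau$. By (F.1), there is a constant $A'$ such that
$$A'\psi(a)\ge\tfrac A2\rho(a)^2+\chi(a)\quad\text{for all }a.\tag{F.3}$$
Let $c_1=2c_0^2/A'^2$, and set
$$R^2=\frac{c_1K\Delta}\gamma,\qquad\sigma=2\sqrt{\frac{\ell\epsilon}{L_2}},\qquad T=\Big\lfloor\frac{\gamma R^2}{2\ell\epsilon\sigma}\Big\rfloor.$$
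Thus $\gamma=\Theta(K^{-1})$, $R=\Theta(K)$ and $\epsilon=\mathcal O(K^{-2})$.

Take $U$ from Lemma 3 and put $P(z)=2\epsilon\sigma U(z/\sigma)$. Since $\epsilon/\sigma\le\gamma$,
$$|P|\le\gamma R^2,\quad\|\nabla P\|\le\sqrt{2\ell}\,\gamma R,\quad\|\nabla^2P\|\le2\ell\gamma,\quad\|\nabla^3P\|\le L_2/2.\tag{F.4}$$
For $x=(Ra,z)$ and $y=Ru$, define
$$f(x,y)=R^2\Big[\lambda\big(p(a,u)-\omega(u)\big)-\frac\mu2u^2-\frac{A\gamma}2\rho(a)^2\Big]+\chi(a)P(z)+\frac\epsilon{5\sigma}\|z\|^2.$$

**Verification of Assumption 1.** Strong concavity and $\|\nabla_{12}f\|\le B$ hold by construction. By (F.4) and the product rule, the Hessian has norm at most $B/2+\mu+\mathcal O(\gamma)\le2B$. Its Lipschitz constant is at most
$$L_2/2+\mathcal O\big((\lambda\delta^{-1/4}+\gamma)/R\big)\le L_2.$$
At the origin, $\Phi(0)=f(0,0)=0$. Let $\bar u=A'\gamma/\lambda$, which is at most $\delta$ for large $K$. By (F.3) and (F.4),
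$$\inf_xf(x,R\bar u)\ge-\frac\mu2R^2\bar u^2=-\Delta.$$

**Every equilibrium has an atom with $|a|>1/2$.** Suppose instead that all atoms have $|a|\le1/2$. At an atom $(Ra,z)$, put $\zeta=P(z)/(\gamma R^2)\in[-1,1]$. The gradient and curvature conditions in the first coordinate imply
$$\Big|\frac\lambda\gamma p_a-Aa+\zeta\chi'(a)\Big|\le\frac\epsilon{\gamma R}\le\delta,\tag{F.5}$$
$$\frac\lambda\gamma p_{aa}\ge A-C_4-1\ge2.\tag{F.6}$$

First suppose that some atom has $|a|\ge\delta$. Dividing (F.5) by $|a|$ gives
$$2\le\frac\lambda\gamma\frac{p_a}a\le A+C_4+1.\tag{F.7}$$
The quantity $p_a/a$ is nondecreasing in $u$ and vanishes at $u=0$. Each possible value of $u$ leads to a contradiction.

- If $u\le0$, then $p_a/a\le0$, contrary to (F.7).
- If $u\ge\delta$, then $\frac\lambda\gamma\frac{p_a}a\ge\frac{\lambda\delta}\gamma\frac{\psi'(a)}a=\Omega(K^{1/4})$, again contrary to (F.7).
- If $0<u<\delta$, then $p=u\psi$. By (F.2) and (F.7), $\frac\lambda\gamma p_{aa}\le(1-\tau)(A+C_4+1)\le A-C_4-2$, contrary to (F.6).

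Hence all atoms have $|a|<\delta$. By (F.1), each of them satisfies $0\le p_u\le\psi(a)\le4\delta^{7/4}$. Since $u\,\omega'(u)\ge0$, stationarity in $y$ gives
$$\mu|u|\le4\lambda\delta^{7/4}+\epsilon/R=\mathcal O(K^{-21/16}).$$
In particular $|u|\le\delta$, so $p_{aa}=u\psi''$. By (F.1),
$$\frac\lambda\gamma|p_{aa}|=\mathcal O\big(K\cdot K^{-21/16}\cdot K^{3/16}\big)=\mathcal O(K^{-1/8}).$$
This contradicts (F.6) for large $K$ and proves the claim.

**The reduction.** At an atom with $|a|>1/2$, we have $\nabla_zf=2\epsilon\nabla\widehat U(z/\sigma)$. Every equilibrium therefore supplies a point with $\|\nabla\widehat U\|\le1/2$.

One oracle call for $f$ can be simulated by one query to $\widehat U$. Given an algorithm that makes at most $T-1$ calls, append a query at $z/\sigma$ for an output atom with $|a|>1/2$, if there is one. By Lemma 3, the algorithm succeeds with probability at most $1/2$ on average over $U$, and hence on some fixed instance.

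Success probability $2/3$ thus requires at least
$$T=\Big\lfloor\frac{c_1}{4\ell^{3/2}}\cdot\frac\Lambda\gamma\cdot\frac{\sqrt{L_2}\,\Delta}{\epsilon^{3/2}}\Big\rfloor$$
calls. For large $K$, the floor loses at most a factor of two. ∎
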